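# Lipschitz Terminal Embeddings and Dimension-Free Matching under Local Metric Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A terminal embedding preserves the distances from every point of $\mathbb R^d$ to a fixed set of terminals. We prove that any Euclidean terminal embedding with relative error $\gamma\le1$ can be replaced by one with an absolute Lipschitz constant, relative error $O(\gamma)$, and one extra coordinate. Hence every set of $n$ terminals has a globally Lipschitz terminal embedding in the Johnson–Lindenstrauss dimension $O(\gamma^{-2}\log(2n))$.

We apply this to matching $n$ private points to $n$ public points under local $\varepsilon$-metric privacy. One report per individual gives expected cost at most $(1+\gamma)\mathrm{OPT}+O(n\log(2n)/(\gamma\varepsilon))$, in every dimension and simultaneously for all $\gamma\in(0,1]$. In dimension $n$, no one-round mechanism improves this additive term beyond a constant factor when $n^{-1/3}\le\gamma\le1/100$. The embedding is obtained by an existence argument, and we make no claim about running time.

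## 1 Introduction

Many allocation problems use a private point only through its distances to public candidates. Assigning workers to announced sites is one example, and aligning confidential samples with a public dataset is another. Under local metric privacy, each individual randomizes their own point so that nearby inputs produce similar reports (Chatzikokolakis et al., 2013). The noise required grows with the dimension of the report.

The paper *Matching under Metric Privacy* (Anonymous, 2026) reduces this dimension with a map that preserves all distances to the $n$ candidates exactly. After a correction that cancels the squared noise, its expected excess cost is $O(n\sqrt{m\log(2n)}/\varepsilon)$, where $m$ can be as large as $\min\{n,d\}$. A trusted server attains $O(n\log n/\varepsilon)$ in every dimension (Hu et al., 2026).

That exact map is the elementary case of a terminal embedding. If a relative error $\gamma$ is allowed, Narayanan & Nelson (2019) show that $O(\gamma^{-2}\log n)$ coordinates suffice. Their theorem cannot be substituted into the mechanism. It controls distances between an input and a candidate, whereas privacy requires control of distances between two arbitrary inputs. The embedding must be Lipschitz.

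Standard repairs do not preserve the parameters. Kirszbraun's extension theorem gives a Lipschitz map, but it allows distances to the candidates to shrink. Convolution gives a Lipschitz bound that grows with $d$. The best regularity we know for terminal embeddings of optimal dimension is local Hölder continuity on part of the space (Brugiapaglia et al., 2024).

Our approach rests on two facts. First, the conditions defining a terminal embedding become convex when its last coordinate is replaced by a suitable quadratic expression. By duality, it then suffices to control an average of squared increments on each weighted graph. Second, an irregular embedding can be smoothed on such a graph one scale at a time. The distance errors from different scales form a convergent series, while the increments add in squares.

We obtain the following results.

- **Regularity costs one coordinate.** Every Euclidean terminal embedding with error $\gamma\le1$ can be replaced by one with error $O(\gamma)$ and Lipschitz constant $O(1)$ (Theorem 2). In particular, the Narayanan–Nelson bound holds for globally Lipschitz maps.
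- **One round gives a dimension-free matching guarantee.** With $\Lambda=\log(2n)/\varepsilon$, the expected excess cost is $O(\sqrt{n\Lambda\,\mathrm{OPT}}+n\Lambda)$ (Theorem 4). The mechanism needs neither a bound on the points nor knowledge of $\mathrm{OPT}$.
- **The resulting tradeoff is optimal.** In dimension $n$ and for $n^{-1/3}\le\gamma\le1/100$, every one-round mechanism with approximation ratio $1+\gamma$ has additive error $\Omega(n\Lambda/\gamma)$ (Theorem 5).

Earlier work on terminal embeddings, Lipschitz extension, and private matching is discussed in Appendix D.

## 2 Problem Setup and Preliminaries

Norms are Euclidean unless marked otherwise, and logarithms are natural. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

**Matching and privacy.** The candidates $Q=(q_i)_{i=1}^n$ are public and the points $R=(r_j)_{j=1}^n$ are private. All lie in $\mathbb R^d$. A permutation $\sigma$ has $\mathrm{cost}(\sigma)=\sum_i\|q_i-r_{\sigma(i)}\|$, and $\mathrm{OPT}$ is the minimum cost. A randomizer $K$ is *$\varepsilon$-metric private* if

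$$\Pr[K(x)\in A]\le e^{\varepsilon\|x-x'\|}\Pr[K(x')\in A]$$

for all inputs $x,x'$ and events $A$. In a *one-round local mechanism*, each individual applies such a randomizer once, and the server computes a matching $\widehat\sigma$ from the reports. The randomizers may depend on $Q$ and on a public seed. They must be private and independent for each value of the seed. Privacy rates add when an individual builds a report in several adaptive steps.

**Noise calibration.** Let $Z\in\mathbb R^k$ have density proportional to $e^{-\lambda\|z\|}$ (Hardt & Talwar, 2010). If $f$ is $L$-Lipschitz, then $f(x)+Z$ is $L\lambda$-metric private. For vectors $b_1,\dots,b_n$ of norm at most one,

$$\mathbb E\max_i|\langle Z,b_i\rangle|\le \frac{\sqrt{2k\log(2n)}}{\lambda}.\tag{1}$$

Indeed, $\|Z\|$ has mean $k/\lambda$ and is independent of the direction $\Omega=Z/\|Z\|$, which satisfies $\mathbb Ee^{s\langle\Omega,b_i\rangle}\le e^{s^2/(2k)}$ (Anonymous, 2026, Appendix C).

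**Terminal embeddings.** A map $f:\mathbb R^d\to\mathbb R^k$ is a *$\gamma$-terminal embedding* for a set $Q$ if

$$\big|\,\|f(x)-f(q)\|^2-\|x-q\|^2\big|\le\gamma\|x-q\|^2\qquad(x\in\mathbb R^d,\ q\in Q).\tag{2}$$

Write $\delta(x)$ for the distance from $x$ to $Q$.

**Theorem 1** (Narayanan & Nelson, 2019)**.** *For $0<\gamma\le1$, every set of $n$ points in $\mathbb R^d$ has a $\gamma$-terminal embedding into $\mathbb R^k$ with $k\lesssim\gamma^{-2}\log(2n)$.*

## 3 Embedding-Based Private Matching

### 3.1 Lipschitz Terminal Embeddings

Our main theorem assumes nothing about the given embedding beyond (2). The embedding need not be continuous, and the terminal set need not be finite.

**Theorem 2** (Regularization)**.** *There is an absolute constant $L\ge1$ with the following property. Let $Q\subset\mathbb R^d$ be nonempty and closed, let $0<\gamma\le1$, and let $f_0:\mathbb R^d\to\mathbb R^k$ be a $\gamma$-terminal embedding for $Q$. Then there is an $L\gamma$-terminal embedding $f:\mathbb R^d\to\mathbb R^{k+1}$ for $Q$ such that $f(q)=(f_0(q),0)$ on $Q$ and*

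$$\|f(x)-f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d.$$

Appendix A contains the proof. Applying Theorem 1 with error $\gamma/L$ gives the following.

**Corollary 3** (Lipschitz terminal dimension reduction)**.** *For $0<\gamma\le1$, every set of $n$ points in $\mathbb R^d$ has an $L$-Lipschitz $\gamma$-terminal embedding into $\mathbb R^k$ with $k\lesssim\gamma^{-2}\log(2n)$.*

When $\gamma\ge\min\{n,d\}^{-0.49}$, this order of dimension is needed in the worst case just to preserve distances among the terminals (Larsen & Nelson, 2017).

The proof builds $f$ in the form $(u,\sqrt g)$. The main difficulty is the square root. Accuracy can force $g$ to be nearly zero, for example on a segment between two terminals, so it is not enough for $g$ to be Lipschitz. We identify a Lipschitz function $\rho$ that measures the largest possible last coordinate. We then arrange that $g$ has size about $\rho^2$ and slope $O(\rho)$.

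Any metric-private randomizer on $\mathbb R^k$ can now be composed with $f$, at the cost of a factor $L$ in its privacy rate. The next mechanism also lets each individual choose $\gamma$ privately.

### 3.2 Compressed Corrected Representation

An individual selects a nearby candidate as an anchor and releases a noisy distance to it. That distance determines how many coordinates to report. The server decodes by subtracting squared distances, which cancels the squared noise as in Anonymous (2026).

Put $\Lambda=\log(2n)/\varepsilon$ and $D_{ai}=\|q_i-q_a\|$. Let $v_{ai}=(q_i-q_a)/D_{ai}$, with $v_{ai}=0$ when $D_{ai}=0$. For each $a\in[n]$ and $\gamma\in\{1,\frac12,\frac14,\dots\}$, publicly fix a map $f_{a,\gamma}$ given by Corollary 3 for the terminals $\{\pm v_{ai}:i\in[n]\}$.

**Algorithm 1** Matching with a compressed corrected representation

Each individual, holding $x$, independently performs Steps 1–3.

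1. Draw $a\in[n]$ with probability proportional to $e^{-\varepsilon\|x-q_a\|/6}$.
2. Draw $\eta\in\mathbb R$ with density proportional to $e^{-\varepsilon|\eta|/3}$. Set $T=\Lambda+\max\{0,\|x-q_a\|+\eta\}$.
3. Let $\gamma$ be the largest power of two not exceeding $\sqrt{\Lambda/T}$, and let $f=f_{a,\gamma}$. Draw $Z$ with density proportional to $e^{-\varepsilon\|z\|/(3L)}$. Release $(a,T,Y)$, where $Y=Tf\big((x-q_a)/T\big)+Z$.

The server performs Steps 4–5.

4. For each report and each $i$, compute
$$\widehat s_i=\frac{\|Y-Tf(-v_{ai})\|^2-\|Y-Tf(v_{ai})\|^2}{4T},\qquad \widehat\Phi_i=\sqrt{\max\{0,\;T^2-2D_{ai}\widehat s_i+D_{ai}^2\}}.$$
5. Return a minimum-cost matching for the estimated distances $\widehat\Phi_i$.

**Theorem 4** (Dimension-free matching)**.** *For all $Q,R\in(\mathbb R^d)^n$ and $\varepsilon>0$, Algorithm 1 is a one-round local $\varepsilon$-metric-private mechanism. The report of any point $x$ satisfies*

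$$\mathbb E\max_i\big|\widehat\Phi_i-\|x-q_i\|\big|\lesssim\sqrt{\Lambda\,\delta(x)}+\Lambda.\tag{3}$$

*The matching satisfies*

$$\mathbb E[\mathrm{cost}(\widehat\sigma)]-\mathrm{OPT}\lesssim\sqrt{n\Lambda\,\mathrm{OPT}}+n\Lambda.\tag{4}$$

*In particular, $\mathbb E[\mathrm{cost}(\widehat\sigma)]\le(1+\gamma)\mathrm{OPT}+O(n\Lambda/\gamma)$ for every $\gamma\in(0,1]$.*

Appendix B contains the proof. Bound (4) improves on $n\sqrt{m\log(2n)}/\varepsilon$ when $\log n\ll m$ and $\mathrm{OPT}/n\ll m/\varepsilon$. For points in the unit ball, the excess per individual vanishes once $\varepsilon\gg\log n$. The earlier bound requires $\varepsilon\gg\sqrt{m\log n}$.

## 4 A Simplex Determines the Tradeoff

Orthogonal candidates already force both the factor $1/\gamma$ and the logarithm.

**Theorem 5** (One-round lower bound)**.** *Let $\varepsilon>0$ and $n^{-1/2}\le\gamma\le1/100$. There is $Q\in(\mathbb R^n)^n$ such that every one-round local $\varepsilon$-metric-private mechanism has an input $R$ with*

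$$\mathbb E[\mathrm{cost}(\widehat\sigma)]\ge(1+\gamma)\mathrm{OPT}+c\,\frac{n\log(2n\gamma^2)}{\gamma\varepsilon},$$

*where $c>0$ is absolute.*

Appendix C contains the proof. Each active individual is slightly closer to about $\gamma^{-2}$ candidates than to the rest. Other individuals occupy all but one of these candidates, and the active individual cannot tell which one is free. For $\gamma\ge n^{-1/3}$, the bound matches Theorem 4 up to a constant.

## 5 Discussion

Requiring a Euclidean terminal embedding to be Lipschitz costs one coordinate and a constant factor in its error. Approximate terminal dimension reduction can therefore precede the addition of privacy noise. For matching, one-round reports reach the additive order $n\log n/\varepsilon$ of a trusted server at any fixed approximation ratio above one. Since (3) controls every candidate distance, the same reports can serve other objectives built from those distances.

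The proof of Theorem 2 uses separation and compactness, and it does not give an efficient way to evaluate $f$. We leave open whether the same parameters can be attained in polynomial time, and whether $L$ can be taken close to one.

## A Proof of the Regularization Theorem

We use two classical results.

- **Kirszbraun's theorem** (1934). A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Convex separation.** If finitely many real-valued convex functions on an affine space are never simultaneously negative, then some combination of them with nonnegative coefficients, not all zero, is nonnegative everywhere.

Throughout this appendix, $p_q=f_0(q)$.

### A.1 States and their heights

Let $H=\mathbb R^d\times\mathbb R^k$. For $z=(x,u)$ and $z'=(x',u')$, define

$$[z,z']=\langle x,x'\rangle-\langle u,u'\rangle,\qquad\text{so that}\quad|[z,z']|\le\|z\|\|z'\|.$$

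A *state* is a vector $S=(z,c)\in H\times\mathbb R$. If $z=(x,u)$, we say that $S$ lies *over* $x$. Its *height* and *error function* are

$$g(S)=c+[z,z],\qquad e_S(w)=c+2[z,w]-[w,w]=g(S)-[w-z,w-z].$$

At $w_q=(q,p_q)$,

$$e_S(w_q)=\|u-p_q\|^2+g(S)-\|x-q\|^2.\tag{5}$$

When $g(S)\ge0$, this is the error in the squared distance to $q$ if $x$ is mapped to $(u,\sqrt{g(S)})$. Call a state over $x$ *$a$-accurate* if $|e_S(w_q)|\le a\gamma\|x-q\|^2$ for all $q\in Q$.

The error function is affine in $S$. For an increment $U=(\tau,\kappa)\in H\times\mathbb R$, put $\ell_U(w)=\kappa+2[\tau,w]$. Then

$$e_{S+U}=e_S+\ell_U,\qquad g(S+U)=g(S)+\ell_U(z)+[\tau,\tau].\tag{6}$$

For a finitely supported random state,

$$g(\mathbb ES)=\mathbb Eg(S)-\mathbb E\|x-\mathbb Ex\|^2+\mathbb E\|u-\mathbb Eu\|^2.\tag{7}$$

In particular, $g$ is concave on the states over a fixed $x$.

Let $S^0_x$ be the state over $x$ with $u=f_0(x)$ and height zero. It is $1$-accurate. By (5), the $a$-accurate states over $x$ with nonnegative height form a compact set. We may therefore choose a $2$-accurate state $S_x^*$ over $x$ of maximum height. Write $G(x)$ for its height and $z_x^*=(x,u_x^*)$ for its $H$-component. Then

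$$\gamma\delta(x)^2\le G(x)\le3\delta(x)^2.\tag{8}$$

For the lower bound, raise the height of $S_x^0$ by $\gamma\delta(x)^2$. For the upper bound, use (5) at a nearest terminal.

**Lemma 6** (Coarse regularity)**.**

*(a) If $a\ge2$ and $S$ is an $a$-accurate state over $x$, then $g(S)+\frac12\|u-u_x^*\|^2\le2aG(x)$.*

*(b) For all $x,y$, we have $G(y)+\|u_y^*-u_x^*\|^2\lesssim G(x)+\|x-y\|^2$.*

*Proof.* (a) The state $(1-1/a)S_x^0+S/a$ is $2$-accurate, and by (7) its height is at least $g(S)/a$. Thus every $a$-accurate state over $x$ has height at most $aG(x)$. Apply this to $(S+S_x^*)/2$, whose height is $\frac12g(S)+\frac12G(x)+\frac14\|u-u_x^*\|^2$.

(b) Suppose first that $\|x-y\|\le\delta(x)$. The state $S=(S_y^*+S_{2x-y}^*)/2$ lies over $x$. Its error at $w_q$ is at most $2\gamma(\|x-q\|^2+\|x-y\|^2)$ in absolute value, so it is $4$-accurate. Part (a) and (7) give

$$\tfrac12G(y)-\|x-y\|^2+\|u_y^*-u\|^2+\tfrac12\|u-u_x^*\|^2\le8G(x),$$

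which implies the claim.

Otherwise, let $q$ be a terminal nearest to $x$, so that $\|y-q\|\le2\|x-y\|$. By (5), $G(y)+\|u_y^*-p_q\|^2\le3\|y-q\|^2$ and $\|u_x^*-p_q\|^2\le3\delta(x)^2$. The claim follows again. □

Define

$$\rho(x)=\inf_y\big(\sqrt{G(y)}+\|x-y\|\big).$$

This function is $1$-Lipschitz. By Lemma 6(b) and (8),

$$\rho^2\le G\lesssim\rho^2,\qquad \rho\le2\delta,\tag{9}$$

and $\rho$ vanishes exactly on $Q$.

The next lemma replaces the derivative that $f_0$ may lack.

**Lemma 7** (Lifting a displacement)**.** *For $x\notin Q$ and $\xi\in\mathbb R^d$, there is an increment $U=(\tau,\kappa)$ such that the $\mathbb R^d$-component of $\tau$ is $\xi$ and*

$$\|\tau\|\le5\|\xi\|,\qquad|\ell_U(w_q)|\le5\gamma\|x-q\|^2\frac{\|\xi\|}{\delta(x)}\quad(q\in Q),\qquad|\ell_U(z_x^*)|\lesssim\rho(x)\|\xi\|.$$

*Proof.* By scaling $U$, we may assume $\|\xi\|=\delta(x)$. Take $U=S^0_{x+\xi}-S_x^0$. Comparison with a terminal nearest to $x$ gives $\|f_0(x+\xi)-f_0(x)\|\le3\sqrt2\,\delta(x)$, which proves the first bound. The second follows from (6) and $\|x+\xi-q\|\le2\|x-q\|$.

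For the third, let $\theta=\rho(x)/(4\delta(x))\le1/2$. The state $S_x^*\pm\theta U$ lies over $y=x\pm\theta\xi$. Its error at $w_q$ is at most $\frac92\gamma\|x-q\|^2$ in absolute value, and $\|x-q\|\le2\|y-q\|$. It is therefore $18$-accurate. By (6), Lemma 6, and (9),

$$G(x)\pm\theta\,\ell_U(z_x^*)+\theta^2[\tau,\tau]\le36\,G(y)\lesssim\rho(x)^2.$$

Since $\theta\|\tau\|\lesssim\rho(x)$, the two signs together give $\theta|\ell_U(z_x^*)|\lesssim\rho(x)^2$. □

### A.2 Averaging on a weighted graph

Let $X\subset\mathbb R^d$ be finite. Give its unordered pairs weights $\omega_{xy}\ge0$ and its points weights $\mu_x>0$, with

$$\sum_y\omega_{xy}\|x-y\|^2\le\mu_x\qquad(x\in X).\tag{10}$$

For a scalar or vector function $\phi$ on $X$, write

$$\|\phi\|_\mu^2=\sum_x\mu_x\|\phi_x\|^2,\qquad\mathcal E(\phi)=\sum_{\{x,y\}}\omega_{xy}\|\phi_x-\phi_y\|^2,\qquad\|\phi\|_*^2=\|\phi\|_\mu^2+\mathcal E(\phi).$$

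The Laplacian $(\mathcal L\phi)_x=\mu_x^{-1}\sum_y\omega_{xy}(\phi_x-\phi_y)$ is self-adjoint in $L_2(\mu)$, with quadratic form $\mathcal E$. For $j\ge0$, put

$$P_j=(I+4^{-j}\mathcal L)^{-1}=\int_0^\infty e^{-s}e^{-s4^{-j}\mathcal L}\,ds.$$

Each $P_j$ is a Markov kernel with $\mu_xP_j(x,y)=\mu_yP_j(y,x)$. The operators $P_j$ and $I-P_j$ all commute, and they increase neither $\|\cdot\|_\mu$ nor $\mathcal E$.

**Lemma 8** (Separation of scales)**.** *For all functions $\phi$, and all $\phi_0,\phi_1,\dots$ for which the last sum below is finite,*

$$\sum_{j\ge0}4^j\|(I-P_j)\phi\|_\mu^2\le3\,\mathcal E(\phi),\qquad\mathcal E\Big(\sum_{j\ge0}P_j\phi_j\Big)\le3\sum_{j\ge0}4^j\|\phi_j\|_\mu^2.$$

*Proof.* For an eigenvalue $\lambda>0$ of $\mathcal L$, put $\lambda_j=4^{-j}\lambda$. Then

$$\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}\le\sum_j\min\{\lambda_j,\lambda_j^{-1}\}\le3.$$

Expanding in an eigenbasis gives the first inequality. The second follows from the same expansion and Cauchy–Schwarz in $j$. □

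**Lemma 9** (Commutators)**.** *Let $\zeta$ be an $A$-Lipschitz map from $X$ to a Euclidean space, and let $\tau$ be any map into that space. Let $B$ be a symmetric bilinear form of norm at most one, and let $P=P_j$. Define*

$$\phi=B(\zeta,P\tau)-P\big(B(\zeta,\tau)\big),\qquad\psi_x=\sum_yP(x,y)\,B(\zeta_x-\zeta_y,\zeta_x-\zeta_y).$$

*Then $\|\phi\|_*\le A\|\tau\|_\mu$ and $\|\psi\|_*\le3A\,\mathcal E(\zeta)^{1/2}$.*

*Proof.* Put $t=4^{-j}\le1$. Orient each pair arbitrarily, and write $\Delta v=v_x-v_y$ and $\bar v=(v_x+v_y)/2$. By (10), every function $v$ satisfies

$$\sum\omega\,\|\Delta\zeta\|^2\|\bar v\|^2\le A^2\|v\|_\mu^2.\tag{11}$$

Define $\mathcal Dv=\mathcal L\big(B(\zeta,v)\big)-B(\zeta,\mathcal Lv)$. For scalar $\chi$, summation by parts and the product rule $\Delta(ab)=\bar a\,\Delta b+\bar b\,\Delta a$ give

$$\langle\chi,\mathcal Dv\rangle_\mu=\sum\omega\,\big(\Delta\chi\,B(\Delta\zeta,\bar v)-\bar\chi\,B(\Delta\zeta,\Delta v)\big).\tag{12}$$

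First take $v=P\tau$. Then $(I+t\mathcal L)\phi=t\,\mathcal Dv$. Pairing with $\phi$ and using (11) and (12),

$$\begin{aligned}t^{-1}\|\phi\|_\mu^2+\mathcal E(\phi)&\le A\big(\mathcal E(\phi)^{1/2}\|v\|_\mu+\|\phi\|_\mu\,\mathcal E(v)^{1/2}\big)\\&\le A\big(t^{-1}\|\phi\|_\mu^2+\mathcal E(\phi)\big)^{1/2}\big(\|v\|_\mu^2+t\,\mathcal E(v)\big)^{1/2}.\end{aligned}$$

Since $\|v\|_\mu^2+t\,\mathcal E(v)=\langle\tau,P\tau\rangle_\mu\le\|\tau\|_\mu^2$, the first bound follows.

Next take $v=P\zeta$. Then $\psi=B(\zeta,\zeta)-2B(\zeta,v)+P(B(\zeta,\zeta))$ and $\zeta-v=t\mathcal Lv$. Hence

$$(I+t\mathcal L)\psi=t\big(\mathcal L(B(\zeta,\zeta))-2\mathcal Dv\big).$$

Pairing with $\psi$ and using (12),

$$t^{-1}\|\psi\|_\mu^2+\mathcal E(\psi)=2\sum\omega\,\big(\Delta\psi\,B(\Delta\zeta,\bar\zeta-\bar v)+\bar\psi\,B(\Delta\zeta,\Delta v)\big).$$

By the spectral theorem, both $\|\zeta-v\|_\mu^2$ and $\mathcal E(v)$ are at most $\mathcal E(\zeta)$. By (11), the right side is therefore at most $2\sqrt2A\|\psi\|_*\mathcal E(\zeta)^{1/2}$. □

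### A.3 A Lipschitz choice on one shell

For $s>0$, let $X_s=\{x:s/2\le\rho(x)\le2s\}$.

**Lemma 10.** *There are $O(1)$-accurate states $S_x$ over the points $x\in X_s$, with heights $g_x\ge s^2/8$, such that*

$$\|u_x-u_y\|+|g_x-g_y|/s\lesssim\|x-y\|\qquad(x,y\in X_s).$$

*Proof.* Rescale so that $s=1$. Each $S_x$ is sought in a compact set, and each requirement is a closed condition on at most two states. By Tychonoff's theorem, it suffices to treat finite sets $X\subset X_1$ with constants independent of $X$. For a single point, use $S_x^*$. Assume now that $|X|\ge2$. By (9), on $X$ we have $1/4\le G\lesssim1$ and $\delta\ge1/4$.

**A reference map.** By Lemma 6(b), $z^*$ is $O(1)$-Lipschitz on a maximal $1$-separated subset of $X$. Extend it by Kirszbraun's theorem to an $O(1)$-Lipschitz map $\zeta:X\to H$. Another application of Lemma 6(b) gives $\|\zeta_x-z_x^*\|\lesssim1$ on $X$.

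**A convex system.** For states $S_x=(z_x,c_x)$ over the points of $X$, put

$$m_x=e_{S_x}(\zeta_x),\qquad N_x=\sup_{q\in Q}\frac{|e_{S_x}(w_q)|}{\gamma\|x-q\|^2}.$$

The first is affine in $S_x$ and the second is convex. The supremum is finite, because $e_{S_x}-e_{S_x^0}$ is an affine function, $\|w_q-(x,f_0(x))\|\le2\|x-q\|$, and $\delta(x)>0$. We will solve the convex system

$$\|z_x-z_y\|^2+|m_x-m_y|^2<K\|x-y\|^2\quad(x\ne y),\qquad N_x<K,\qquad g(S_x)>\tfrac18,\tag{13}$$

for an absolute constant $K$.

This proves the lemma. For any solution, Lemma 6(a) gives $\|z_x-z_x^*\|\lesssim1$. Thus $\zeta-z$ is bounded and Lipschitz with absolute constants, and $g=m+[\zeta-z,\zeta-z]$ is $O(1)$-Lipschitz.

Let $\omega_{xy}$, $\nu_x$, and $\nu_x'$ be nonnegative multipliers for the three families in (13). By convex separation, it is enough to find, for every choice of three nonzero families, states that satisfy

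$$\mathcal E(z)+\mathcal E(m)<K\,\mathcal E(\mathrm{id}),\qquad\sum_x\nu_x(N_x-K)<0,\qquad\sum_x\nu'_x\big(g(S_x)-\tfrac18\big)>0,\tag{14}$$

where $\mathrm{id}_x=x$. A zero family contributes nothing to the separating combination and may be replaced by any nonzero one.

Each inequality in (14) is homogeneous in its own multipliers. We may therefore normalize them separately:

$$\mathcal E(\mathrm{id})=\beta^2,\qquad\sum_x\nu_x=\sum_x\nu'_x=1.$$

Here $\beta\le1$ is a small absolute constant to be chosen. The implied constants below depend on neither $\beta$ nor $K$. Set

$$\mu_x=\nu_x+\nu_x'+\sum_y\omega_{xy}\|x-y\|^2+|X|^{-1}.$$

Then (10) holds and $\mu(X)\le5$.

**Construction.** Let $\xi_0=\mathrm{id}$ and $\xi_{j+1}=(I-P_j)\xi_j$. Since $\|\xi_{j+1}\|_\mu\le\|(I-P_j)\mathrm{id}\|_\mu$, Lemma 8 and Cauchy–Schwarz give

$$\sum_{j\ge1}4^j\|\xi_j\|_\mu^2\le12\beta^2,\qquad\sum_{j\ge1}\|\xi_j\|_\mu\le2\beta.\tag{15}$$

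For $j\ge1$, let $U_j(y)=(\tau_j(y),\kappa_j(y))$ be the lift of $\xi_j(y)$ at $y$ from Lemma 7. Define

$$S=P_0S^*+\sum_{j\ge1}P_jU_j.\tag{16}$$

The series converges by (15) and Lemma 7. Its $\mathbb R^d$-component telescopes to $\sum_{j\ge0}P_j\xi_j=\mathrm{id}$, so $S_x$ lies over $x$.

Let $S_x^\zeta$ be the state with $H$-component $\zeta_x$ and height zero, and put $U_0=S^*-S^\zeta=(\tau_0,\kappa_0)$. For $j\ge0$, set $b_j(y)=\ell_{U_j(y)}(\zeta_y)$. Note that $b_0=G-[\zeta-z^*,\zeta-z^*]$. Lemma 7 and $\|\zeta-z^*\|\lesssim1$ give the pointwise bounds

$$\|\tau_0\|+|b_0|\lesssim1,\qquad\|\tau_j\|+|b_j|\lesssim\|\xi_j\|\quad(j\ge1).\tag{17}$$

Also,

$$\ell_{P_jU_j}(\zeta)=P_jb_j+2\phi_j,\qquad\phi_j=[\zeta,P_j\tau_j]-P_j[\zeta,\tau_j],\qquad\|\phi_j\|_*\lesssim\|\tau_j\|_\mu,\tag{18}$$

where the last estimate is Lemma 9.

**Increments.** We have $z=P_0\zeta+\sum_{j\ge0}P_j\tau_j$. Lemma 8, (15), and (17) imply $\mathcal E(z)\lesssim1$. Similarly,

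$$m_x=-\sum_yP_0(x,y)[\zeta_x-\zeta_y,\zeta_x-\zeta_y]+\sum_{j\ge0}(P_jb_j)_x+2\sum_{j\ge0}\phi_j(x).$$

The first term has bounded energy by Lemma 9, and the second by Lemma 8. The third has bounded energy because $\sum_j\|\phi_j\|_*\lesssim1$. Hence

$$\mathcal E(z)+\mathcal E(m)\lesssim1.\tag{19}$$

**Accuracy.** Put $\psi_j(x)=\sum_yP_j(x,y)\|x-y\|^2$. Lemma 9, applied to $\mathrm{id}$ and the Euclidean inner product, gives $\|\psi_j\|_\mu\le3\beta$. Since $\delta\ge1/4$ on $X$,

$$\|y-q\|^2\lesssim\|x-q\|^2\big(1+\|x-y\|^2\big)\qquad(x,y\in X,\ q\in Q).$$

Let $a_0=1$, and let $a_j(y)=\|\xi_j(y)\|$ for $j\ge1$. By (16), the accuracy of $S^*$, and Lemma 7,

$$N_x\lesssim\sum_{j\ge0}\sum_yP_j(x,y)\big(1+\|x-y\|^2\big)a_j(y).$$

Reversibility and Cauchy–Schwarz now give

$$\sum_x\mu_xN_x\lesssim\sum_{j\ge0}\langle1+\psi_j,a_j\rangle_\mu\lesssim\sum_{j\ge0}\|a_j\|_\mu\lesssim1.\tag{20}$$

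**Height.** Write $S=S'+U'$, where $S'=P_0S^*$. Let $z'$ and $\tau'$ be the corresponding $H$-components. By (7) and $G\ge1/4$, we have $g(S')\ge1/4-\psi_0$. By (6),

$$g(S)=g(S')+\ell_{U'}(\zeta)+2[\tau',z'-\zeta]+[\tau',\tau'].$$

Equations (15), (17), and (18) give $\|\tau'\|_\mu+\|\ell_{U'}(\zeta)\|_\mu\lesssim\beta$. Moreover,

$$\|z'-\zeta\|_\mu\le\|\tau_0\|_\mu+\|P_0\zeta-\zeta\|_\mu\lesssim1.$$

By Cauchy–Schwarz,

$$\sum_x\mu_x\max\{0,\tfrac14-g(S_x)\}\lesssim\beta.\tag{21}$$

Recall that $\nu,\nu'\le\mu$. Choose $\beta$ small enough that (21) implies the third inequality in (14). Then choose $K$ large enough that (19) and (20) imply the first two. □

### A.4 Joining the shells

*Proof of Theorem 2.* For each $s\in\{2^l:l\in\mathbb Z\}$, take the states $S^s$ from Lemma 10. On the band $\{s\le\rho\le2s\}\subset X_s\cap X_{2s}$, put

$$\theta=\rho/s-1,\qquad S=(1-\theta)S^s+\theta S^{2s}.$$

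These definitions agree where bands meet. They give an $O(1)$-accurate state over every $x\notin Q$. By (7),

$$u=(1-\theta)u^s+\theta u^{2s},\qquad g=(1-\theta)g^s+\theta g^{2s}+\theta(1-\theta)\|u^s-u^{2s}\|^2\ge s^2/8.$$

Define $f(x)=(u_x,\sqrt{g_x})$ off $Q$, and $f(q)=(p_q,0)$ on $Q$. By (5), $f$ is an $O(\gamma)$-terminal embedding.

On the band, Lemma 6(a) bounds $g^s$, $g^{2s}$, and $\|u^s-u^{2s}\|^2$ by $O(s^2)$. The function $\theta$ is $1/s$-Lipschitz. Hence $u$ is $O(1)$-Lipschitz and $g$ is $O(s)$-Lipschitz there. Since $g\ge s^2/8$, the map $f$ is $O(1)$-Lipschitz on each band.

Now let $x,y\notin Q$ with $\rho(x)\le\rho(y)$. On the segment from $x$ to $y$, mark the endpoints. Also mark the first point at which $\rho$ reaches each power of two between $\rho(x)$ and $\rho(y)$. Consecutive marked points lie in a common band, so summing gives $\|f(x)-f(y)\|\lesssim\|x-y\|$. If either point belongs to $Q$, the same bound follows from the terminal inequality. □

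## B Proof of the Matching Bound

*Proof of Theorem 4.*

**Privacy.** Step 1 is the exponential mechanism at rate $\varepsilon/3$ (McSherry & Talwar, 2007). Given $a$, Step 2 perturbs a $1$-Lipschitz scalar at rate $\varepsilon/3$. Given $(a,T)$, the map $x\mapsto Tf((x-q_a)/T)$ is $L$-Lipschitz, so Step 3 also has rate $\varepsilon/3$. The three rates add.

**The anchor.** Let $t=\|x-q_a\|$. Since $\Pr[t-\delta(x)>y]\le ne^{-\varepsilon y/6}$, we have $\mathbb E[t-\delta(x)]\lesssim\Lambda$. Also $|T-t|\le\Lambda+|\eta|$ and $t/T\le1+|\eta|/\Lambda$. Therefore

$$\mathbb E|T-t|\lesssim\Lambda,\qquad\mathbb ET\lesssim\delta(x)+\Lambda,\qquad\mathbb E(t/T)^4\lesssim1.\tag{22}$$

**Inner products.** Write $v_i=v_{ai}$ and $s_i=\langle x-q_a,v_i\rangle$. Apply (2) to the point $(x-q_a)/T$ and the terminals $\pm v_i$. Expanding the squares in Step 4 gives

$$|\widehat s_i-s_i|\le\frac{\gamma T}{2}\Big(1+\frac{t^2}{T^2}\Big)+\frac12\big|\langle Z,f(v_i)-f(-v_i)\rangle\big|.$$

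Here $\|f(v_i)-f(-v_i)\|\le2\sqrt2$, and the dimension is $O(\gamma^{-2}\log(2n))$. Put $W=\max_i|\widehat s_i-s_i|$. By (1) and the choice of $\gamma$,

$$\mathbb E[W\mid a,T]\lesssim\gamma T(1+t^2/T^2)+\Lambda/\gamma\lesssim\sqrt{\Lambda T}\,(1+t^2/T^2).$$

Cauchy–Schwarz and (22) give $\mathbb EW\lesssim\sqrt{\Lambda\delta(x)}+\Lambda$.

**Distances.** Let $\Phi_i=\|x-q_i\|$, so that $\Phi_i^2=t^2-2D_{ai}s_i+D_{ai}^2$. Put $V=W+|T-t|+t-\delta(x)$. Then $t\le\Phi_i+V$ and $D_{ai}\le2\Phi_i+V$. Consequently,

$$|\widehat\Phi_i^2-\Phi_i^2|\le|T^2-t^2|+2D_{ai}W\le6V\Phi_i+5V^2.$$

If $\Phi_i>V$, divide by $\widehat\Phi_i+\Phi_i\ge\Phi_i$. Otherwise use $|\widehat\Phi_i-\Phi_i|^2\le|\widehat\Phi_i^2-\Phi_i^2|$. In both cases $|\widehat\Phi_i-\Phi_i|\le11V$, which proves (3).

**The matching.** The estimated cost of any matching differs from its true cost by at most the sum of the individuals' maximum errors. The excess of $\widehat\sigma$ is at most twice this sum. Since $\sum_j\delta(r_j)\le\mathrm{OPT}$, inequality (3) and Cauchy–Schwarz give (4). The last assertion follows from the arithmetic–geometric mean inequality. □

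## C Proof of the Lower Bound

*Proof of Theorem 5.* Set

$$b=\lfloor(100\gamma)^{-2}\rfloor,\qquad M=\lfloor n/(2b)\rfloor,\qquad N=bM,\qquad h=\frac{b\log M}{10\varepsilon}.$$

Then $b\ge1$, $M\ge4000n\gamma^2\ge4000$, and $N\ge n/4$. Let $q_i=he_i\in\mathbb R^n$. Label $2N$ of the candidates by triples $(l,s,a)\in[b]\times\{0,1\}\times[M]$.

**Random input.** Draw $\theta\in\{0,1\}^b$ uniformly, and call the $N$ candidates $(l,\theta_l,a)$ *open*. By a fixed rule, place individuals $N+1,\dots,n$ on the other candidates, one on each.

Each *active* individual $j\le N$ independently draws uniform $l_j\in[b]$ and $A_j\in[M]^b$. Let $\sigma_j\in\{0,1\}^b$ agree with $\theta$ at $l_j$ and differ from it everywhere else. Put

$$r_j=\frac h{\sqrt b}\sum_{l=1}^be_{(l,\sigma_{jl},A_{jl})}.$$

Exactly one open candidate belongs to the support of $r_j$; call it the *favorite* of $j$. The distance from $r_j$ to any other open candidate is $h\sqrt2$. The distance to its favorite is smaller by

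$$\Delta=h\sqrt2-h\sqrt{2-2/\sqrt b}\ \ge\ h/\sqrt{2b}.$$

By the triangle inequality, swapping an inactive individual onto their own candidate never increases the cost. Given $\theta$, we can therefore modify any output, without increasing its cost, so that the active individuals receive exactly the open candidates. The modified matching costs $Nh\sqrt2-\Delta F$, where $F$ counts the individuals who receive their favorite.

The favorites are independent and uniform among the open candidates. The optimum serves one individual at each distinct favorite, so it has $\mathbb EF\ge(1-1/e)N$.

**Information in a report.** Fix the public seed, and let $Y_j$ be the report of an active individual. Since $\|r_j\|=h$, privacy bounds the relative entropy between the report on $r_j$ and the report on $0$ by $\varepsilon h$. Hence $I(A_j;Y_j\mid\sigma_j)\le\varepsilon h$.

Because $\theta$ is uniform, $l_j$ is independent of $(\sigma_j,A_j,Y_j)$. The coordinates of $A_j$ are independent, so

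$$I(A_{jl_j};Y_j\mid\sigma_j,l_j)=\frac1b\sum_lI(A_{jl};Y_j\mid\sigma_j)\le\frac{\varepsilon h}b=\frac{\log M}{10}.$$

The pair $(\sigma_j,l_j)$ determines $\theta$. Given this pair, all other reports are independent of $(A_j,Y_j)$. Assigning $j$ to their favorite identifies $A_{jl_j}$. By Fano's inequality, the modified output does so with probability at most

$$\frac1{10}+\frac{\log2}{\log M}<\frac15.$$

**Cost.** Averaged over the random input, the excess cost is at least $(1-1/e-1/5)N\Delta\ge0.4N\Delta$. On every input,

$$\gamma\,\mathrm{OPT}\le\gamma Nh\sqrt2\le2\gamma\sqrt b\,N\Delta\le0.02N\Delta.$$

Some input therefore satisfies

$$\mathbb E[\mathrm{cost}(\widehat\sigma)]-(1+\gamma)\mathrm{OPT}\ge\frac{N\Delta}3\gtrsim\frac{n\sqrt b\log M}{\varepsilon}\gtrsim\frac{n\log(2n\gamma^2)}{\gamma\varepsilon}.\qquad\square$$

## D Related Work

### D.1 Terminal embeddings

Elkin et al. (2017) introduce terminal embeddings and obtain constant distortion in logarithmic dimension. Mahabadi et al. (2018) obtain error $\gamma$ in dimension $O(\gamma^{-4}\log n)$, and Narayanan & Nelson (2019) reduce this to $O(\gamma^{-2}\log n)$. The use of one extra coordinate to restore missing length comes from this line of work.

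Chiclana et al. (2024) treat arbitrary terminal sets, with dimension governed by the Gaussian width of their unit secants. The closest work on regularity is Brugiapaglia et al. (2024). They obtain local $1/2$-Hölder continuity almost everywhere for finite sets, and local $1/4$-Hölder continuity near sets of positive reach. Theorem 2 takes the embedding as a black box, so it gives global Lipschitz versions of these Euclidean constructions for closed terminal sets.

### D.2 Lipschitz extension

Reducing a Lipschitz extension problem to inequalities for reversible Markov chains, and using resolvents to verify them, is the method of Ball (1992). Lemma 8 is a standard spectral square-function estimate, and Lemma 9 follows the usual energy method for commutators. The proof of Theorem 2 combines these tools with the maximum-height states of Appendix A.1 and the multiscale lift (16). These allow it to retain lower bounds on distances with only a constant-factor loss in $\gamma$.

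### D.3 Private matching and query release

Anonymous (2026) uses the exact terminal map for local privacy. The cancellation of squared noise, the private anchor distance, and the use of (1) in Algorithm 1 come from that paper. Hu et al. (2026) determine the trusted-server rate $\Theta(n\min\{d,\log n\}/\varepsilon)$. Hiding one useful candidate among unusable ones, as in Appendix C, follows the simultaneous-communication lower bounds of Dobzinski et al. (2014).

Nikolov (2023) combines linear Johnson–Lindenstrauss maps with pure-privacy noise to control the average error of statistical queries. Fitzsimons (2026) obtains a square-root rate for their maximum error using likelihood envelopes. Both concern linear queries on a bounded domain, whereas (3) controls all distances to the candidates from an unrestricted private point.
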